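# When Do Surplus Clusters Empty? A Sharp Threshold for Over-the-Air Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Clustered federated learning (FL) requires the number of clusters as an input. A rule proposed for over-the-air clustered FL is to add models until some cluster becomes empty. We ask whether a surplus cluster does become empty, and find a sharp threshold for Gaussian data in high dimension $d$. The outcome is decided by an explicit index $\Lambda$, which depends on the learning rate, group size, compression ratio, antennas, and transmit power. If $\Lambda>1$, one of two models serving the same group is abandoned within $\log^2 d$ rounds. If $\Lambda<1$, both survive for $e^{cd}$ rounds from a random or cloned start. Over an ideal link with learning rate $\eta$, the critical group size is $2\eta d/(\pi(2-\eta))$. Sketching and channel noise both help to remove the duplicate. We also determine, up to a constant factor, how many duplicates a group can sustain, and show that the rule fails in large networks for general smooth, strongly convex losses.**

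***Index Terms*— Over-the-air machine learning, clustered federated learning, model selection, phase transitions.**

## I. Introduction

Clustered federated learning (FL) serves a heterogeneous network with several models. In each round, every user picks the model with the smallest local loss and helps to train it [2]. AirCluster, due to Sami and Güler [1], carries this out in a shared wireless channel, using gradient sketching and zero-forcing beamforming.

The guarantees of [1], [2] assume one model per data distribution. When the number $K$ of distributions is unknown, [1, Remark 5], citing [2], recommends adding models until a cluster is left empty. This rule suits over-the-air learning because it needs no individual updates.

However, it is not clear why a surplus cluster should empty. Two models near the same optimum are almost equally good, and sampling noise may divide the users between them indefinitely. On the other hand, the model with fewer users receives a noisier update, which costs it further users. We determine which effect prevails. Our contributions are as follows:

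1) For Gaussian data, we give the exact threshold at which AirCluster discards a duplicate model, including the effects of sketching, fading, and power control. The lifetime of the duplicate jumps from exponential to polylogarithmic in $d$.
2) We show that compression and channel noise improve model selection. Channel noise can reach the threshold at nearly one eighth of the final error that a noiseless link requires.
3) For any number of surplus models, we determine how many can survive, up to a constant factor.
4) For general strongly convex losses, we show that the rule fails when the network grows and the model size is fixed.

## II. Related Work

*Number of clusters in FL:* Convergence with known $K$ is proved for the IFCA algorithm in [2], and over the air in [1]. Reference [3] removes the need to know $K$ by thresholding distances between individual local models, which over-the-air aggregation hides. Reference [4] evaluates a misspecified $K$ experimentally, whereas [5] treats the collapse of greedy assignment as a failure and studies recovery from it. We know of no earlier guarantee or threshold for the empty-cluster rule, even over an ideal link.

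*Overfitted mixtures:* Bayesian mixtures empty their surplus components under suitable priors on the weights [6], whereas overfitted $k$-means approximately refines the true clusters [7]. The algorithm studied here has no mixture weights or penalty.

*High-dimensional clustering:* Distance-based classifiers are biased against the class with fewer training samples [8]. Our mechanism is this bias, fed back through training. Lloyd's algorithm on a fixed sample can instead freeze at its initial partition [9]. Our proofs borrow two ideas: tracking competitive learning through inner products [10], and leaving an unstable equilibrium by a random fluctuation that is then amplified [11].

*Organization:* Section III states the problem, Section IV describes the dynamics, and Section V gives the results. Section VI concludes. The main proofs are in the appendices.

*Notation:* $\Phi$ and $\varphi$ are the standard normal distribution function and density. A prime on a state variable denotes its value after one round. Constants $c,C>0$ may depend on fixed parameters and change between lines. "With high probability" (w.h.p.) means with probability tending to one.

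## III. Problem Formulation

A network of $N$ users consists of $K$ *groups*. The users of group $j$ share a data distribution whose expected loss is minimized at $\mathbf w_j^*\in\mathbb R^d$. The server starts with $M\ge K$ models.

As in the analyses of [1], [2], each user draws two fresh independent minibatches of $D'$ samples per round. With the first, it selects the model of least empirical loss, breaking ties uniformly. With the second, it computes $\overline{\mathbf g}_i$, which is $\eta$ times the minibatch gradient at that model. The *cluster* $\mathcal C_k$ is the set of users selecting model $k$.

*Network Model:* By [1, (14), (17), (29)], the AirCluster update is

$$\mathbf w_k'=\mathbf w_k-\frac{\mathbf R^T\mathbf R}{|\mathcal C_k|}\sum_{i\in\mathcal C_k}\overline{\mathbf g}_i-\frac{\sigma_n\mathbf R^T\boldsymbol\omega_k}{|\mathcal C_k|\sqrt{P_k}},\qquad P_k=\min_{i\in\mathcal C_k}\frac{P_T}{\|\mathbf H_i^\dagger\mathbf A_k\|_F^2\|\overline{\mathbf g}_i\|^2}.\tag{1}$$

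The sketch $\mathbf R\in\mathbb R^{b\times d}$ has i.i.d. $\mathcal N(0,1/b)$ entries. The real part of the receiver noise is $\sigma_n\boldsymbol\omega_k$, with $\boldsymbol\omega_k\sim\mathcal N(0,\mathbf I_b)$. The $N_R\times N_T$ channel $\mathbf H_i$ has i.i.d. $\mathcal{CN}(0,1)$ entries. All are redrawn independently in each round. The power limit is $P_T$, $N_R=Mb$, and $\mathbf A_k$ selects the $k$th block of $b$ coordinates.

If $\mathcal C_k$ is empty, model $k$ is *retired*. We also allow $\sigma_n=0$, and no compression ($\mathbf R=\mathbf I$, $b=d$). Both together give the *ideal link*, where (1) is IFCA with model averaging and one local step.

*Assumption 1 (Gaussian groups): The loss is $f(\mathbf w,\xi)=\frac12\|\mathbf w-\xi\|^2$, and group $j$ has data $\xi\sim\mathcal N(\mathbf w_j^*,\frac{v^2}{d}\mathbf I)$. The optima are at least $\Delta>0$ apart.*

*Assumption 2 (Initialization): For some $\alpha\in(0,\frac12)$, each model starts within $(\frac12-\alpha)\Delta$ of some $\mathbf w_j^*$, and is then called a replica of group $j$. Every group has at least one replica.*

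This is the closeness condition of [1], imposed only at the start.

*Assumption 3 (Scaling): $d\to\infty$ with $K,M,D',v,\Delta,\alpha,\eta,P_T,\sigma_n$ fixed. The ratios $d/b\to\gamma$ and $b/(N_T-N_R)\to h$ have positive finite limits, and so does $d/n\to\delta$ for each group size $n$. Without compression, we set $\gamma=0$. Finally, $0<\eta<\min\{1,2/(1+\gamma)\}$.*

*Main Problem:* We ask,

- If a group has several replicas, are the surplus ones retired, and after how many rounds?

## IV. Competition Between Replicas

Fix a group with $n$ users, optimum $\mathbf w^*$, and $m$ replicas. Let $\tau^2=v^2/(dD')$ and

$$\mathbf e_k=(\mathbf w_k-\mathbf w^*)/\tau,\qquad G_{kl}=\langle\mathbf e_k,\mathbf e_l\rangle,\qquad q_k=G_{kk}.$$

*Selection:* The minibatch means of user $i$ are $\mathbf w^*+\tau\widehat{\mathbf z}_i$ and $\mathbf w^*+\tau\mathbf z_i$, where $\widehat{\mathbf z}_i,\mathbf z_i$ are independent standard Gaussian vectors. Among the replicas of its group, the user prefers the one with the largest score $Y_k=\langle\widehat{\mathbf z}_i,\mathbf e_k\rangle-q_k/2$.

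Let $p_k=p_k(\mathbf G)$ be the probability that $k$ is preferred, and let $\hat p_k$ be the fraction of the group preferring $k$. The function $p_k$ is positive and smooth on positive definite matrices. If $q_k>q_l$, then

$$p_k\le\Phi\Big(-\frac{q_k-q_l}{2\|\mathbf e_k-\mathbf e_l\|}\Big)\le e^{-(\sqrt{q_k}-\sqrt{q_l})^2/8}.\tag{2}$$

A round is *pure* if no user selects a replica of another group. In that case $|\mathcal C_k|=n\hat p_k$.

*Aggregation:* Define

$$\rho=(1-\eta)^2+\eta^2\gamma,\qquad a=\frac{\eta(1+\gamma)\delta}{2-\eta(1+\gamma)},\qquad \nu=\frac{\eta h\delta^2\sigma_n^2/P_T}{2-\eta(1+\gamma)},$$

so that $0<\rho<1$. Appendix A shows that a round approximately applies the map

$$\mathcal F(\mathbf G)=\rho\,\mathbf G+(1-\rho)\,\mathrm{diag}\big(V(p_k(\mathbf G))\big),\qquad V(p)=\frac ap+\frac{\nu}{p^2}.\tag{3}$$

Thus $V(p)$ is the steady error of a replica that holds a share $p$ of the group. Its first term comes from sampling and sketching, and its second from the channel.

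*Instability Index:* Let $\mu_1(m)$ and $\mu_2(m)$ be the first two moments of the maximum of $m$ independent standard normals. Set

$$\Lambda_m=\frac{m}{2(m-1)}\cdot\frac{a+2\nu m}{a+\nu m}\Big(\mu_1(m)\sqrt{V(1/m)}-\mu_2(m)+1\Big).$$

Since $\mu_1(2)=1/\sqrt\pi$ and $\mu_2(2)=1$,

$$\Lambda:=\Lambda_2=\sqrt{\frac2\pi}\;\frac{a+4\nu}{\sqrt{a+2\nu}}.\tag{4}$$

## V. Performance Analysis

A group has a *balanced start* in either of two cases:

- *Cloning:* its replicas are copies of one model with $\|\mathbf w-\mathbf w^*\|=O(\tau)$, the accuracy of a trained model.
- *Random initialization:* its replicas are i.i.d. $\mathcal N(\overline{\mathbf w},\frac{s_0^2}{d}\mathbf I)$, with $s_0>0$ fixed and $\limsup\|\overline{\mathbf w}-\mathbf w^*\|^2+s_0^2<(\frac12-\alpha)^2\Delta^2$.

*Theorem 1 (Sharp threshold): Under Assumptions 1–3, there is $c>0$ such that w.h.p. the first $e^{cd}$ rounds are pure, so no group loses its last replica. For a group that starts with two replicas:*

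*(a) If $\Lambda>1$, then from any start, w.h.p. exactly one remains after $\lceil\log^2d\rceil$ rounds.*

*(b) If $\Lambda<1$, then from a balanced start, w.h.p. both are selected in each of the first $e^{cd}$ rounds.*

*Proof:* See Appendices A–C. □

*Remark 1:* With one model per group, no cluster empties. If a further model is added with a balanced start, the rule of [1, Remark 5] detects it when $\Lambda>1$ and misses it when $\Lambda<1$. Without channel noise, $\Lambda>1$ reads

$$\frac nd<\frac2\pi\cdot\frac{\eta(1+\gamma)}{2-\eta(1+\gamma)}.$$

Hence adding users can break the rule. For $\eta=0.01$, the critical size is about $0.0032d$ without compression and $0.28d$ at compression ratio $60$. The threshold does not depend on $v$, $D'$, or $\Delta$.

*Remark 2:* The index $\Lambda$ increases with $a$ and $\nu$, and exceeds one whenever $\nu>\pi/16$. Since $n\le N$, the server can enforce this for every group by lowering $P_T$. A lone replica settles at error $q=V(1)=a+\nu$, and (4) gives

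$$\tfrac2\pi(a+\nu)\le\Lambda^2\le\tfrac{16}\pi(a+\nu).$$

The lower bound is attained at $\nu=0$, and the upper bound is approached as $a\to0$. Thus $\Lambda>1$ costs an error above $\pi/2$ on a noiseless link, whereas any error above $\pi/16$ suffices over the air.

*Theorem 2 (Any number of replicas): Under Assumptions 1–3, the following hold for every group.*

*(a) There is an absolute constant $C_0$ such that, from any start, w.h.p. at most*

$$\overline m=\max\big(\{1\}\cup\{m\ge2:V(1/m)\le C_0\log m\}\big)$$

*replicas remain after $\lceil\log^2d\rceil$ rounds. In particular, exactly one remains if $a+\nu>C_0$.*

*(b) If $|\rho+(1-\rho)\Lambda_m|<1$, then $m$ replicas with a balanced start w.h.p. all survive for $e^{cd}$ rounds.*

*(c) As $a+\nu\to0$, the condition in (b) holds for some $m\to\infty$ with $V(1/m)=(2+o(1))\log m$. This $m$ is within a constant factor of $\overline m$.*

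*Proof:* See Appendices B and C. □

*Remark 3:* Without channel noise and for small $a$, a single homogeneous group can appear as $(2+o(1))a^{-1}\log(1/a)$ persistent clusters. Conversely, if $a+\nu>C_0$ in every group, any initialization satisfying Assumption 2 is reduced to exactly $K$ models. Our $C_0$ is large and unoptimized.

The failure in large networks is not specific to Gaussian data.

*Theorem 3 (General losses): Consider one group of $N\to\infty$ users, with $N_T>N_R$ and all other parameters, including $d$, fixed. Suppose that $f(\cdot,\xi)$ has an $L$-Lipschitz gradient, and that its expectation $F$ is $\lambda$-strongly convex. Let the stochastic gradients be unbiased, with variance at most $v^2$ and nonsingular covariance at $\mathbf w^*$. Let $\eta\le1/(L(2+d/b))$. If two models start with $\mathbb E\|\mathbf w_k-\mathbf w^*\|^2\to0$, then for any $T=o(N)$, w.h.p. neither cluster empties in $T$ rounds.*

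*Proof:* The minibatch gradient $\mathbf g$ at $\mathbf w^*$ is centered with nonsingular covariance. By compactness of the sphere and the Paley–Zygmund inequality, there are $r>0$ and $p_0\in(0,\frac12)$ with $\mathbb P(\langle\mathbf g,\mathbf u\rangle>Lr)\ge p_0$ for all unit vectors $\mathbf u$.

Suppose both models are within $r$ of $\mathbf w^*$. The empirical loss of $\mathbf w_2$ exceeds that of $\mathbf w_1$ by at least $\langle\mathbf g,\mathbf w_2-\mathbf w_1\rangle-Lr\|\mathbf w_2-\mathbf w_1\|$, and symmetrically. Each model is therefore selected with probability at least $p_0$, also when the two coincide. Both clusters then have at least $p_0N/2$ users, except with probability $2e^{-cN}$.

We have $\mathbb E\|\mathbf R^T\mathbf R\mathbf x\|^2\le(2+d/b)\|\mathbf x\|^2$ and $\|\nabla F(\mathbf w)\|^2\le L\langle\nabla F(\mathbf w),\mathbf w-\mathbf w^*\rangle$. Bound the maximum in $1/P_k$ by a sum, and use $\mathbb E\|\mathbf H_i^\dagger\mathbf A_k\|_F^2=b/(N_T-N_R)$. Given clusters of the above size, (1) yields

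$$\mathbb E\|\mathbf w_k'-\mathbf w^*\|^2\le(1-\eta\lambda)\|\mathbf w_k-\mathbf w^*\|^2+C/N.$$

Stop when a model leaves the ball or a cluster is too small. By optional stopping and Markov's inequality, this occurs by round $T$ with probability at most $(o(1)+CT/N)/r^2+2Te^{-cN}\to0$. □

## VI. Conclusion and Future Directions

Whether a surplus cluster empties depends on the amount of training noise, and the wireless channel is an efficient source of it. Our exact threshold concerns two replicas, isotropic Gaussian data, and fresh minibatches. We have not determined whether $\Lambda>1$ already forces a single survivor among three or more replicas. The critical case $\Lambda=1$, other losses, and reused samples also remain open.

## Appendix A: One Training Round

We use three standard facts.

- **(F1)** A 1-Lipschitz function of a standard Gaussian vector is 1-sub-Gaussian about its mean. It deviates from its mean or median by more than $x$ with probability at most $2e^{-x^2/2}$ [12].
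- **(F2)** Let $\mathbf X$ be a standard Gaussian matrix with $r$ rows and a bounded number of columns. For $\epsilon\in(0,1)$, $\|\mathbf X^T\mathbf X/r-\mathbf I\|\le\epsilon$ except with probability $Ce^{-cr\epsilon^2}$. This is Bernstein's inequality applied to each entry.
- **(F3)** Let $\mathbf W$ be a $b\times b'$ standard complex Gaussian matrix with $b/(b'-b)\to h\in(0,\infty)$. Its least singular value divided by $\sqrt b$ has a positive limit, and $\mathrm{tr}(\mathbf W\mathbf W^H)^{-1}\to h$, both in probability. These follow from the Bai–Yin and Marchenko–Pastur theorems [13].

*Lemma 1 (Concentration): There are deterministic $\rho_d\to\rho$, $a_d\to a$, $\nu_d\to\nu$ such that, for $\epsilon\in(0,1)$ and given the past, each of the following fails with probability at most $Ce^{-cd\epsilon^2}$.*

*(R1) $|\hat p_k-p_k|\le\epsilon$ for all $k$.*

*(R2) If the round is pure and all selected replicas have $q_k\le\Delta^2/\tau^2$, then for selected replicas $k,l$ of the same group,*

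$$\big|G_{kl}'-\rho_dG_{kl}-(1-\rho_d)V_k\mathbf 1_{k=l}\big|\le\epsilon s_ks_l,\qquad|\langle\mathbf e_k'-(1-\eta)\mathbf e_k,\mathbf u\rangle|\le\epsilon s_k.\tag{5}$$

*Here $\mathbf u$ is any unit vector pointing from $\mathbf w^*$ to another optimum, $s_k^2=q_k+V_k$, and $V_k=a_d/\hat p_k+\tilde\nu_k/\hat p_k^2$, where $\tilde\nu_k\ge0$ satisfies*

$$|\tilde\nu_k-\nu_d|\le\epsilon+C\sqrt{(q_k+\log(2/\hat p_k))/d}.\tag{6}$$

*If $\nu=0$, then $\tilde\nu_k=\nu_d=0$. The bound for (R2) also holds given the selections.*

*Proof:* We may assume $\epsilon\ge d^{-1/2}$, and it suffices to obtain errors $O(\epsilon)$. Statement (R1) is Hoeffding's inequality.

For (R2), fix the selections. Let $\overline{\mathbf z}_k$ be the mean of $\mathbf z_i$ over $\mathcal C_k$. Since $\overline{\mathbf g}_i=\eta\tau(\mathbf e_k-\mathbf z_i)$, the update is

$$\mathbf e_k'=\mathbf e_k-\mathbf R^T\mathbf y_k,\qquad\mathbf y_k=\eta\mathbf R(\mathbf e_k-\overline{\mathbf z}_k)+\beta_k\boldsymbol\omega_k,$$

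where

$$\beta_k^2=\frac{\eta^2\sigma_n^2X_k}{P_Tn^2\hat p_k^2},\qquad X_k=\max_{i\in\mathcal C_k}\|\mathbf H_i^\dagger\mathbf A_k\|_F^2\|\mathbf e_k-\mathbf z_i\|^2.$$

Define $\rho_d$ and $a_d$ using $d/b$ and $d/n$ in place of $\gamma$ and $\delta$. Set $\tilde\nu_k=d\beta_k^2\hat p_k^2/(1-\rho_d)$.

*Inner products.* The $\overline{\mathbf z}_k$ are independent $\mathcal N(0,\mathbf I/(n\hat p_k))$ vectors, and $d/(n\hat p_k)\le Cs_k^2$. By (F1) and (F2),

$$\langle\overline{\mathbf z}_k,\overline{\mathbf z}_l\rangle=\frac{d}{n\hat p_k}\mathbf 1_{k=l}+O(\epsilon s_ks_l),\qquad\langle\overline{\mathbf z}_k,\mathbf e_l\rangle=O(\epsilon s_ks_l),\qquad\langle\overline{\mathbf z}_k,\mathbf u\rangle=O(\epsilon s_k).$$

Now condition on the data and channels. Let $\mathcal S$ be the span of the $\mathbf e_k$, the $\overline{\mathbf z}_k$, and the vectors $\mathbf u$. Apply (F2) to the matrix formed by $\sqrt b\,\mathbf R|_{\mathcal S}$ and the $\boldsymbol\omega_k$. The projection of $\mathbf e_k'$ on $\mathcal S$ is then $(1-\eta)\mathbf e_k+\eta\overline{\mathbf z}_k+O(\epsilon s_k)$, and

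$$\langle\mathbf y_k,\mathbf y_l\rangle=\eta^2\langle\mathbf e_k-\overline{\mathbf z}_k,\mathbf e_l-\overline{\mathbf z}_l\rangle+b\beta_k^2\mathbf 1_{k=l}+O(\epsilon s_ks_l).$$

The restriction $\mathbf R|_{\mathcal S^\perp}$ is independent of the $\mathbf y_k$. By (F2) again, the projections of $\mathbf e_k'$ and $\mathbf e_l'$ on $\mathcal S^\perp$ have inner product $(d/b)\langle\mathbf y_k,\mathbf y_l\rangle+O(\epsilon s_ks_l)$. Adding the two parts gives (5). Without compression, $\mathbf e_k'=(1-\eta)\mathbf e_k+\eta\overline{\mathbf z}_k-\beta_k\boldsymbol\omega_k$, which gives (5) directly with $\gamma=0$.

*Power control.* By the Schur complement formula, $\|\mathbf H_i^\dagger\mathbf A_k\|_F^2$ has the law of $\mathrm{tr}(\mathbf W\mathbf W^H)^{-1}$ with $b'=N_T-N_R+b$. By (F1) and (F3), all singular values $\varsigma_r$ of $\mathbf W$ exceed $c_1\sqrt d$, except with probability $Ce^{-cd}$.

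The vector of singular values is 1-Lipschitz in the Frobenius norm. Hence $(\sum_r\max\{\varsigma_r,c_1\sqrt d\}^{-2})^{1/2}$ is $O(1/d)$-Lipschitz. Its median $\sqrt{h_d}$ tends to $\sqrt h$. It follows that $\|\mathbf H_i^\dagger\mathbf A_k\|_F^2=h_d+O(\epsilon)$ for all users, except with probability $Cd(e^{-cd^2\epsilon^2}+e^{-cd})$, which is within the claimed bound.

Let $\chi(r)=\mathbb E\max_{i\le r}\|\mathbf z_i\|=\sqrt d+O(\sqrt{\log2r})$. Splitting the group into $\lceil1/\hat p_k\rceil$ blocks and using (F1) gives

$$0\le\chi(n)-\chi(n\hat p_k)\le\sqrt{2\log\lceil1/\hat p_k\rceil}.$$

By (F1) and the triangle inequality,

$$\max_{i\in\mathcal C_k}\|\mathbf e_k-\mathbf z_i\|=\chi(n)+O\Big(\epsilon\sqrt d+\sqrt{q_k+\log(2/\hat p_k)}\Big).$$

Define $\nu_d$ as $\tilde\nu_k$ with $X_k$ replaced by $h_d\chi(n)^2$. Then $\nu_d\to\nu$, and (6) follows because $q_k=O(d)$. □

We write $V_d$ and $\mathcal F_d$ for (3) with these parameters. A round is *$\epsilon$-regular* if (R1) and (R2) hold and, for all users and models,

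$$|\langle\widehat{\mathbf z}_i,\mathbf w_k-\mathbf w_l\rangle|\le\epsilon\sqrt d\,\|\mathbf w_k-\mathbf w_l\|.\tag{7}$$

Given the past, a round fails to be $\epsilon$-regular with probability at most $Cde^{-cd\epsilon^2}$.

*Lemma 2 (Groups stay separate): There are constants $\bar\epsilon,Q_0>0$ and $\rho_1<1$ such that the following holds for large $d$ and $\epsilon\le\bar\epsilon$. As long as all rounds are $\epsilon$-regular, they satisfy the hypothesis of (R2), and in every group,*

$$q_{\min}'\le\max\{\rho_1q_{\min},Q_0\},\qquad\sqrt{q_k}\le\sqrt{q_{\min}}+2\epsilon\sqrt d\quad\text{for every selected }k.$$

*Proof:* By (7), the model that a user selects is farther from its optimum than the nearest model by at most $2\epsilon\tau\sqrt d=O(\epsilon)$.

We show by induction that each optimum has a replica within $(\frac12-\alpha)\Delta$, and is at least $\Delta/2$ from all replicas of other groups. This holds initially. When it holds and $\bar\epsilon$ is small, the round is pure, and every selected replica is within $(1-\alpha)\Delta/2$ of its optimum. Thus (R2) applies, and $s_k^2\le Cq_k'$.

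Consider another optimum, at distance $D\ge\Delta$ in direction $\mathbf u$. If $\tau\|\mathbf e_k'\|\ge2D$, then $\mathbf w_k'$ is at least $D$ from it. Otherwise $\tau s_k\le CD$, and by (5) the distance is at least

$$D-\tau\langle\mathbf e_k',\mathbf u\rangle\ge D-(1-\alpha)\Delta/2-C\epsilon D\ge\Delta/2.$$

The most selected replica has $\hat p_k\ge1/M$, so $V_k\le C$ and $p_k\ge1/(2M)$. By (2), $\sqrt{q_k}\le\sqrt{q_{\min}}+C$. Hence

$$q_{\min}'\le(\rho_d+\epsilon)(\sqrt{q_{\min}}+C)^2+C\le\max\{\rho_1q_{\min},Q_0\}.$$

Since $\tau^2Q_0\to0$, the induction is complete. □

A small constant $\epsilon$ and a union bound now give the first assertion of Theorem 1.

## Appendix B: Proof of Theorems 1(a) and 2(a)

The function $V$ is a decreasing convex bijection of $(0,\infty)$, so $V^{-1}$ is also convex. Moreover,

$$rV(p)\le V(p/r)\le r^2V(p)\qquad(r\ge1).\tag{8}$$

Put $q_*=V(1/m)$. Call $m\ge2$ *supercritical* in either of two cases:

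- **(A)** $m=2$ and $\Lambda>1$. Set $q_\flat=0$.
- **(B)** $q_*>C_0\log m$. Set $q_\flat=q_*/16$.

We measure the disparity between replicas by

$$\Psi(\mathbf G)=\log\frac{q_{\max}}{\max\{q_{\min},q_\flat\}}.$$

*Lemma 3 (Disparity grows): Let $m$ be supercritical. There is $\zeta\in(0,0.4]$ such that, for each $Q$, some $\kappa>0$ satisfies $\Psi(\mathcal F(\mathbf G))\ge(1+\kappa)\Psi(\mathbf G)$ for all diagonal $\mathbf G$ with*

$$q_{\max}\le Q,\qquad\sum_kV^{-1}(q_k)\le1+\zeta.\tag{9}$$

*The constants are uniform under small changes of $a,\nu,\rho$.*

*Proof:* Order the replicas so that $q_1\le\dots\le q_m$. By (8) and (9), $q_1\ge V(2)$ and $q_m\ge q_*/2$. Let $\tilde q=\max\{q_1,q_\flat\}$. For an index $l$ with $q_l\le\tilde q$, put $\tilde V=\max\{V(p_l),q_\flat\}$. By concavity of the logarithm,

$$\Psi(\mathcal F(\mathbf G))\ge\log\frac{\rho q_m+(1-\rho)V(p_m)}{\rho\tilde q+(1-\rho)\tilde V}\ge(1-\theta)\Psi(\mathbf G)+\theta\log\frac{V(p_m)}{\tilde V},$$

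where $\theta=(1-\rho)\tilde V/(\rho\tilde q+(1-\rho)\tilde V)$ is bounded below. It therefore suffices to find $l$ such that

$$\log\big(V(p_m)/\tilde V\big)\ge(1+\kappa_1)\Psi(\mathbf G)\tag{10}$$

for a constant $\kappa_1>0$.

**Case (A).** Take $l=1$. Write $(q_1,q_2)=\lambda\big(V(\Phi(x)),V(\Phi(-x))\big)$ with $x\ge0$ and $\lambda>0$. Then

$$\Psi(\mathbf G)=W(x):=\log\frac{V(\Phi(-x))}{V(\Phi(x))}.$$

By (8) and (9), $x$ is bounded and $\sqrt\lambda\ge1/(1+\zeta)$. Put $y=2\Phi(x)-1$ and $U=a+4\nu/(1-y^2)$. Then $p_1=\Phi(x_1)$, where direct substitution gives

$$x_1=\frac{q_2-q_1}{2\sqrt{q_1+q_2}}=\sqrt\lambda\;\frac{y}{\sqrt{1-y^2}}\;\frac{U}{\sqrt{U-2\nu}}.$$

The last factor increases in $U\ge4\nu$, so it is at least $(a+4\nu)/\sqrt{a+2\nu}$.

The middle factor is at least $r:=\sqrt{2/\pi}\,x$. To see this, consider $y-r/\sqrt{1+r^2}$ as a function of $r$. It vanishes at $0$ and at infinity. Its derivative $e^{-\pi r^2/4}-(1+r^2)^{-3/2}$ is first positive and then negative, because $\frac32\log(1+t)-\frac\pi4t$ is concave, vanishes at $0$, and has positive slope there. The function is therefore nonnegative.

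Thus $x_1\ge\Lambda x/(1+\zeta)$. Choose $\zeta$ so that $\bar\Lambda=\Lambda/(1+\zeta)>1$. Since $W$ is smooth with positive derivative and $W(0)=0$, the ratio $W(\bar\Lambda x)/W(x)$ exceeds one and tends to $\bar\Lambda$ at $0$. Compactness gives (10), uniformly in nearby parameters.

**Case (B).** All inequalities below hold once the absolute constant $C_0$ is large enough. Write $Y_k=r_kZ_k-r_k^2/2$, with $r_k=\sqrt{q_k}$ and independent standard normals $Z_k$. We have

$$p_k\le e^{-q_k/100}\ \text{ if }q_k\ge2q_1,\qquad p_k\le p_j+e^{-q_j/2}\ \text{ if }q_j\le q_k.\tag{11}$$

The first bound follows from (2). For the second, note that $r_jz-r_j^2/2\ge r_kz-r_k^2/2$ for $z\le r_j$. So if $k$ wins and $Z_j,Z_k\le r_j$, exchanging $Z_j$ and $Z_k$ makes $j$ win.

If $q_1\ge q_\flat/2$, the second bound gives $p_1\ge1/(2m)$ and $p_m\le2/m$, and we take $l=1$. Otherwise, take the $l$ with the largest $p_l$, which has $q_l\le q_\flat$ by the first bound. In both cases $\tilde V\le4q_*$. We prove (10) with $\kappa_1=1$.

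If $p_m\le e^{-q_m/100}$, then (8) gives

$$V(p_m)/\tilde V\ge e^{q_m/100}/(4m)\ge(16q_m/q_*)^2\ge(q_m/\tilde q)^2.$$

Otherwise $q_m<2q_1$ by (11). Then $q_1>q_*/4$, $l=1$, $\tilde q=q_1$, and $p_m>e^{-q_1/50}$. Also $V(p_m)\ge q_*/4\ge(q_m/q_1)^2q_\flat$. By (8), it remains to show that

$$p_1/p_m\ge(q_m/q_1)^2.\tag{12}$$

For $0\le t\le r_m-r_1$, replace $r_m$ by $r=r_m-t$ and $r_1$ by $\bar r=r_1+t$. Let $g(t)$ be the probability that replica $m$ wins. It runs from $p_m$ to $p_1$. We have $g=\mathbb E\,\Phi(-X)$ with $X=\max_{k<m}Y_k/r+r/2$, so

$$-\partial_rg=\mathbb E[\varphi(X)(1-X/r)]\ge\tfrac12\mathbb E\varphi(X)-e^{-q_1/8}.$$

Integrating out $Z_1$ instead gives $\partial_{\bar r}g\ge\inf_x\varphi(x)(1-x/\bar r)\ge-e^{-q_1/8}$.

The Gaussian isoperimetric inequality [12] states that the $u$-neighborhood of a set of measure $g$ has measure at least $\Phi(\Phi^{-1}(g)+u)$. Since $Z_m-X$ is $\sqrt3$-Lipschitz, letting $u\to0$ gives

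$$\sqrt3\,\mathbb E\varphi(X)\ge\varphi(\Phi^{-1}(g))\ge\sqrt{2/\pi}\,\min\{g,1-g\}.$$

Hence $dg/dt\ge g/50$ whenever $e^{-q_1/50}\le g\le0.9$. It follows that $p_1\ge\min\{0.9,\ p_me^{(r_m-r_1)/50}\}$. If $p_1\ge0.9$, then $p_1/p_m\ge9$, and (12) holds. Otherwise, (12) follows from $r_m-r_1\ge\frac{r_1}2\log(q_m/q_1)$ and $r_1\ge200$. □

We now turn to the random process. Let $\epsilon_d=\log d/\sqrt d$. W.h.p., the first $\lceil\log^2d\rceil$ rounds are all $\epsilon_d$-regular, and Steps 1 and 2 apply up to the first irregular round.

By Lemma 2, after $O(\log d)$ rounds we have $q_{\min}\le Q_0$, and every selected replica has $q_k\le9\log^2d$. From then on, selected replicas satisfy

$$q_k'=(1+o(1))\big(\rho_dq_k+(1-\rho_d)V_d(\hat p_k)\big).\tag{13}$$

*Step 1: The sum constraint in (9) holds.* Let $S=\sum_kV_d^{-1}(q_k)$, summed over the remaining replicas. After one round of (13), $S$ is bounded. Convexity, (8), and $\sum_k\hat p_k=1$ give $S'\le(1+o(1))(\rho_dS+1-\rho_d)$. So $S\le1+\zeta$ holds permanently after another $\log d$ rounds.

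*Step 2: A large error leads to retirement.* Fix a large $Q\ge4Q_0$. If a selected replica has $q_k>Q$, then $\hat p_k\le e^{-q_k/32}+\epsilon_d$ by (2). Since $q_k\le9\log^2d$, (13) gives

$$q_k'\ge\frac{c}{e^{-q_k/32}+\epsilon_d}\ge2q_k.$$

This replica is therefore retired within $O(\log\log d)$ rounds.

*Step 3: Symmetry breaks.* Suppose the current number of replicas is supercritical. An *exit* occurs when one of them is retired, when $q_{\max}>Q$, or when a round is not $\epsilon_d$-regular. We show that, given any past, an exit occurs within $O(\log d)$ rounds with probability bounded below.

Number the next rounds $t=-\ell,\dots,\ell$, where $\ell=\lceil C_1\log d\rceil$ and $C_1$ is large. Put $\varepsilon_t=B(1+|t|)/\sqrt d$. Choose the constant $B$ so that the failure bounds of Lemma 1 at these accuracies sum to less than $1/2$. We require (R2) at accuracy $\varepsilon_t$ in every round, and (R1) in every round $t\ne0$. Suppose that these requirements hold and there is no exit.

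Then $q_k'\le Q$, so (13) forces $\hat p_k\ge c$. By (R2),

$$\mathbf G'=\rho_d\mathbf G+(1-\rho_d)\,\mathrm{diag}(V_d(\hat p_k))+O(\varepsilon_t).\tag{14}$$

The off-diagonal entries contract, so they are $O(\varepsilon_t)$ for $t\ge0$. The map $\mathcal F_d$ is Lipschitz near the compact set of diagonal matrices (9), and $\Psi$ is Lipschitz where the $q_k$ are bounded below. Applying Lemma 3 to $V_d$, any round $t\ge0$ that satisfies (R1) has

$$\Psi_{t+1}\ge(1+\kappa)\Psi_t-C_2\varepsilon_t.\tag{15}$$

Hence there is a constant $B_1$ such that $\Psi_1\ge B_1/\sqrt d$ implies $\Psi_t\ge(1+\kappa)^{t-1}/\sqrt d$. At $t=\ell$, this contradicts $\Psi\le\log(Q/V_d(2))$. It remains to obtain $\Psi_1\ge B_1/\sqrt d$ in round $0$ with probability bounded below.

If $\Psi_0\ge(B_1+C_2B)/\sqrt d$, we require (R1) and use (15). Otherwise, since $q_{\max}\ge8q_\flat$, all $q_k$ agree up to $O(d^{-1/2})$, and so $p_k=1/m+O(d^{-1/2})$. By the Berry–Esseen theorem, for any fixed $B_2$ the event $\hat p_1-\hat p_2\ge B_2/\sqrt d$ has probability bounded below. The slope of $V_d$ is at most $-a_d$ on $(0,1]$, so on this event (14) gives

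$$q_2'-q_1'\ge\big((1-\rho_d)a_dB_2-C\big)/\sqrt d,$$

with $C$ independent of $B_2$. A large $B_2$ yields $\Psi_1\ge B_1/\sqrt d$. Multiplying the conditional probabilities over the rounds proves the claim.

By Steps 2 and 3, while the number of replicas is supercritical, each block of $O(\log d)$ rounds contains a retirement or an irregular round with conditional probability at least $c$. The number of available blocks tends to infinity, at most $M$ retirements can occur, and w.h.p. no round is irregular. This proves Theorem 1(a). Every $m>\overline m$ is supercritical, which proves Theorem 2(a). Its last assertion follows from $V(1/m)\ge m(a+\nu)$. □

## Appendix C: Proof of Theorems 1(b), 2(b), and 2(c)

Theorem 1(b) is the case $m=2$ of Theorem 2(b).

*Stability.* The matrix $q_*\mathbf I$ is a fixed point of $\mathcal F$. Differentiating the density of $Y_1$ there gives

$$\frac{\partial p_1}{\partial q_1}=\mathbb E\Big[\frac{Z_1^2-1-\sqrt{q_*}Z_1}{2q_*}\,\mathbf 1\{Z_1=\max_kZ_k\}\Big]=\frac{\mu_2-1-\mu_1\sqrt{q_*}}{2mq_*}.$$

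By symmetry and $\sum_kp_k=1$, each $\partial p_k/\partial q_l$ with $k\ne l$ is $-1/(m-1)$ times this value. Off-diagonal entries of $\mathbf G$ are simply multiplied by $\rho$, so the Jacobian of $\mathcal F$ is block triangular. The slope of $V$ at $1/m$ is $-(am^2+2\nu m^3)$. The eigenvalues are therefore $\rho$ and $\rho+(1-\rho)\Lambda_m$.

Both have modulus below one. In a suitable norm, $\mathcal F$ thus maps a small closed ball $\mathcal B$ about $q_*\mathbf I$ into its interior. For a small constant $\epsilon$ and large $d$, Lemmas 1 and 2 show that $\epsilon$-regular rounds keep $\mathbf G$ in $\mathcal B$, with all $\hat p_k\ge1/(2m)$. W.h.p., the first $e^{cd}$ rounds are all $\epsilon$-regular. It remains to reach $\mathcal B$ without a retirement.

*Reaching the ball.* Put $\tilde\epsilon=(\log d)^{1/4}/\sqrt d$. W.h.p., (R1) and (R2) hold at accuracy $\tilde\epsilon$ for $O(\log d)$ rounds. We compare $\mathbf G_t$ with the symmetric trajectory

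$$\overline{\mathbf G}_t=x_t\mathbf 1\mathbf 1^T+y_t\mathbf I,\qquad x_{t+1}=\rho_dx_t,\qquad y_{t+1}=\rho_dy_t+(1-\rho_d)V_d(1/m).$$

Let $E_t=\|\mathbf G_t-\overline{\mathbf G}_t\|/y_t$. For random initialization, take $x_0=\|\overline{\mathbf w}-\mathbf w^*\|^2/\tau^2$ and $y_0=s_0^2/\tau^2$. For cloning, the first round has $p_k=1/m$, and we start the clock after it, with $x_0=\rho_d\|\mathbf w-\mathbf w^*\|^2/\tau^2$ and $y_0=(1-\rho_d)V_d(1/m)$. In both cases $E_0=O(\tilde\epsilon)$ w.h.p., $0\le x_t\le Cy_t$, and $c\le y_t\le Cd$.

Let $t_*=O(\log d)$ be the first time at which $\rho_d^ty_0$ is below a small fixed constant. Choose that constant so that $\overline{\mathbf G}_{t_*}$ lies within half the radius of $\mathcal B$ from its center. We prove by induction that $E_t=O((1+t)\tilde\epsilon)$ up to $t_*$.

The scores divided by $\sqrt{y_t}$ have covariance $\mathbf I+(x_t/y_t)\mathbf 1\mathbf 1^T+O(E_t)$, and their means agree up to $O(E_t\sqrt{y_t})$. Therefore

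$$|p_k-1/m|\le CE_t\sqrt{y_t},\qquad p_k\ge c\,e^{-CE_t^2y_t}.$$

- If $y_t\ge d^{3/4}$, then $y_t\le C\rho_d^td$, so $E_t^2y_t=O(\sqrt{\log d})$. Hence $\hat p_k\ge d^{-o(1)}$ and $V_k\le d^{o(1)}\le\tilde\epsilon y_t$. By (5), $E_{t+1}\le E_t+C\tilde\epsilon$.
- If $y_t<d^{3/4}$, then $\hat p_k=1/m+o(1)$, and (6) gives $|V_k-V_d(1/m)|\le C(E_t\sqrt{y_t}+\tilde\epsilon+\sqrt{y_t/d})$. By (5), $E_{t+1}\le(1+C/\sqrt{y_t})E_t+C\tilde\epsilon$.

No replica is retired in either case. For large $d$, the constants in these two recursions do not depend on the constant in the induction hypothesis. Since $y_t\ge\rho_d^ty_0$, the sum $\sum_{t<t_*}y_t^{-1/2}$ is bounded, which closes the induction. Thus $\mathbf G_{t_*}\in\mathcal B$, proving Theorem 2(b).

*Number of survivors.* Let $J(m)=\mu_1(m)\sqrt{V(1/m)}-\mu_2(m)+1$, and recall that $\mu_1^2\sim\mu_2\sim2\log m$. For fixed $a,\nu$, we have $J(m)\to\infty$ as $m\to\infty$. For any fixed large $m$, we have $J(m)<0$ once $a+\nu$ is small. Hence the largest $m$ with $J(m)<0$ tends to infinity as $a+\nu\to0$. It satisfies $V(1/m)=O(\log m)$.

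Adding one normal variable changes the maximum with probability $1/(m+1)$, independently of the order statistics of the enlarged sample. Hence $\mu_i(m+1)-\mu_i(m)=O((\log m)^{i/2}/m)$ for $i=1,2$. Together with (8), this gives

$$0\le J(m+1)\le J(m)+O(\log m/m).$$

So $J(m)\to0$. It follows that $\Lambda_m\to0$ and $V(1/m)\sim2\log m$. Finally, if $\overline m\ge m$, then (8) gives $(\overline m/m)V(1/m)\le C_0\log\overline m$, so $\overline m=O(m)$. The inequality $\overline m\ge m$ holds eventually because $C_0>2$. This proves Theorem 2(c). □
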